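# Causal Inference with Instruments in Normal, Poisson and Binomial Generalised Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument, $A$, gives an estimating equation for the causal coefficient of an exposure, $B$, on a response, $C$, when the mean of $C$ is linear or log-linear in $B$ and an unobserved confounder. It is shown here that, up to a transformation of the response, there are no other such cases among normal, Poisson and binomial generalised linear models. The link is any real analytic function, the coefficient is non-zero and the exposure is not modelled. The exposure and confounder are continuous, with a density given $A$ which is bounded above and below on a rectangle.

Suppose that no function of $C$ with finite variance has a linear or log-linear mean. Then the information for the coefficient is zero if $C$ is normal or Poisson, and the coefficient is not identified if $C$ is binomial. This holds even when the distribution of the confounder is known. The proof rests on a rigidity theorem for entire functions.

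The loss is quantified for an instrument correlated with the exposure and a class of links which includes the logit, probit, complementary log-log, inverse and square root. The minimax error from $n$ normal or Poisson observations is $\exp\{-\Theta(\log n/\log\log n)\}$. With $N$ binomial trials per unit, the identified set has diameter $\exp\{-\Theta(N)\}$. Finally, the sharp identified set is found for a binary response with the logit link, an unrestricted confounder and finitely many levels of $A$ and $B$. It has a closed form when $A$ and $B$ are binary.

## 1 Introduction

The attraction of an instrumental variable (IV) is that it delivers a causal effect without a model for the way in which the exposure is chosen. If $\mathbb E(C\mid B,U)=\beta B+U$, where $U$ is unobserved, an instrument $A$ gives $\beta=\mathrm{cov}(A,C)/\mathrm{cov}(A,B)$. Counts and binary responses are usually analysed with a link function, so the same facility is wanted for

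$$g\{\mathbb E(C\mid B,U)\}=\beta B+U. \tag{1.1}$$

Ramsahai (2008, Ch. 3) bounds $\beta$ for convex and concave links, and for the logit link under an extra independence assumption. Chapter 7 of that thesis asks about the logit link without the extra assumption, about other links and about sampling uncertainty. These three questions are taken up here.

For the log link there is an exact estimating equation (Mullahy, 1997; cf. Robins, 1994). For the logit link, the estimators in use are approximate or need further assumptions (Didelez, Meng and Sheehan, 2010; Vansteelandt et al., 2011). Control function methods, for example, need a model for the exposure (Blundell and Powell, 2004). Logistic structural mean models concern a different parameter and require additional nuisance models (Vansteelandt and Goetghebeur, 2003; Robins and Rotnitzky, 2004). Chesher (2010) shows that threshold models for discrete responses are generally only set identified, and Chesher and Rosen (2017) characterise identified sets abstractly. This work does not say which combinations of link and response distribution admit an exact IV method, or what can be achieved for the others.

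Three results from other settings are close in spirit. Gail, Wieand and Piantadosi (1984) single out linear and exponential regressions when a covariate is omitted from a randomised trial. Chamberlain (2010) shows that only the logit link gives positive information in a two period binary panel. Stefanski (1989) connects unbiased estimation under normal measurement error with entire functions.

The difficulty specific to instruments is that an estimating equation may be built on *any* function of the confounder. For a normal or Poisson response, the functions of the mean which have unbiased estimators are dense, so the question is not one of finite dimensional algebra.

### 1.1 Overview

The model and its assumptions are given in §2. The contributions are

- A classification of all real analytic links for normal, Poisson and binomial responses, at the regular distributions of Definition 2.1. Either a transformed response follows a linear or log-linear model, or $\beta$ cannot be estimated at the rate $n^{-1/2}$ (§3).
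- Upper and lower bounds, matching up to constants in the exponent, on the minimax error and on the diameter of the identified set, for the singular links of Definition 2.3 (§4).
- The sharp identified set for the logit link with a binary response and finitely many levels of $A$ and $B$ (§5).

Table 1.1 gives the consequences for the links in common use. Limitations are discussed in §6.

| Link | Normal or Poisson | Binomial, $N$ trials |
|---|---|---|
| identity, log | rate $n^{-1/2}$ | rate $n^{-1/2}$ (locally, for log) |
| $\mu^p$, $p=2,3,\ldots$ | rate $n^{-1/2}$ | rate $n^{-1/2}$ if $p\le N$, otherwise not identified |
| all other powers, logit, probit, complementary log-log, cauchit | identified, with rate $\exp\{-\Theta(\log n/\log\log n)\}$ | not identified, with diameter $\exp\{-\Theta(N)\}$ |

Table 1.1: Inference about $\beta$ at a regular distribution, under the relevance conditions of Theorems 3.1 and 4.1.

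## 2 Generalised linear instrumental models

### 2.1 Model and assumptions

The model consists of Eq.(1.1) and the relations

$$A\perp\!\!\!\perp U,\qquad C\perp\!\!\!\perp A\mid(B,U).$$

Let $h=g^{-1}$ and $\mu=h(\beta B+U)$. Given $(B,U)$, the response is $N(\mu,\sigma^2)$ with $\sigma$ known, Poisson with mean $\mu$, or the proportion of successes in $N$ independent trials with success probability $\mu$. Expectation under this distribution is written $\mathbb E_\mu$. The distribution of $B$ given $(A,U)$ is unrestricted, and the data are $n$ independent copies of $(A,B,C)$. With $||$ denoting intervention,

$$\mathbb E(C\,||\,B=b)=\mathbb E\{h(\beta b+U)\}. \tag{2.1}$$

A value of the coefficient is *compatible* if some distribution in the model has that value and gives the observed distribution of $(A,B,C)$. The compatible values form the *identified set*.

The following assumptions hold up to the end of §4. The instrument is real and bounded, $B\in[0,1]$, $U$ lies in a compact interval $I$ and $\beta$ lies in a compact interval $\mathcal B$. The link is real analytic, with $g'>0$, on an open interval of admissible means whose image contains every $\beta b+u$. The mean $\mu$ therefore stays in a compact interval $J$.

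**Definition 2.1. (regular distribution)** *A distribution $P$ in the model is regular if its coefficient $\beta$ is non-zero and interior to $\mathcal B$, and $(B,U)$ has a density $p(b,u\mid a)$ given $A=a$ which lies between two positive constants on $[0,1]\times I$, uniformly in $a$.*

The letters $K$ and $c$ denote positive constants which may change from line to line. They may depend on the model and on $P$, but not on $n$, $N$ or the degree $k\ge1$ of a polynomial.

### 2.2 Linearisable models and singular links

**Definition 2.2. (linearisable model)** *The model is linearisable at $P$ if there is a function $t$ with $\mathbb E\{t(C)^2\}<\infty$ such that either*

$$\mathbb E\{t(C)\mid B,U\}=\beta B+U\qquad\text{or}\qquad \mathbb E\{t(C)\mid B,U\}=e^{\lambda(\beta B+U)}$$

*for some real $\lambda\ne0$.*

For example, the Poisson model with $g(\mu)=\mu^2$ is linearisable, with $t(C)=C(C-1)$. A binomial model is linearisable at a regular distribution exactly when $g$, or some $e^{\lambda g}$, is a polynomial of degree at most $N$.

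A *branch* of $g$ is an analytic continuation of $g$ from $J$ along a path in $\mathbb C$.

**Definition 2.3. (singular link)** *The link is singular if either*

*(i) two branches over the same disc have different derivatives, or*

*(ii) there is a circle $\Gamma$, once around which some branch can be continued, such that every bounded set is enclosed by a circle consisting of values taken by branches of $g$ at points inside $\Gamma$.*

Non-integer powers and the complementary log-log link satisfy (i). For the probit link, $h$ is entire, has no critical points and is not injective, so there are two branches over some disc. Their derivatives differ because $g=g''/(g')^2$.

Any link with a pole satisfies (ii), which covers negative integer powers and the cauchit link. For the logit link, every $\eta$ which is not a pole of $h$ is the value of a branch at $h(\eta)$. Since $h$ is bounded on the union of the circles $|\eta|=2\pi j$, $j\ge 1$, condition (ii) holds for a large $\Gamma$.

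## 3 Information about the causal coefficient

**Theorem 3.1. (dichotomy for the instrumental model)** *Let $P$ be regular.*

*(a) Suppose the model is linearisable at $P$. In the linear case, if $\mathrm{cov}(A,B)\neq0$, the classical IV estimator applied to $t(C)$ is asymptotically normal about $\beta$ at the rate $n^{-1/2}$. In the log-linear case, if $\mathrm{cov}(A,Be^{\lambda U})\ne0$, the same holds for a root $x$ of the sample version of $\mathrm{cov}\{A,t(C)e^{-\lambda xB}\}=0$.*

*(b) Suppose the model is not linearisable at $P$ and $C$ is normal or Poisson. Then the efficient information for $\beta$ is zero. For every $x,\epsilon>0$ there are distributions $P_n$ in the model, with coefficients $\beta+x/\sqrt n$, such that the total variation distance between samples of size $n$ from $P_n$ and $P$ is eventually less than $\epsilon$.*

*(c) Suppose the model is not linearisable at $P$ and $C$ is binomial. Then the identified set contains an open interval around $\beta$.*

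*The alternatives in (b) and (c) can be given the same distributions of $A$ and of $U$ as $P$.*

Part (b) excludes any estimator whose error is $O_p(n^{-1/2})$ uniformly near $P$. Since the distribution of $U$ is held fixed, Eq.(2.1) shows that $\mathbb E(C\,||\,B=1)-\mathbb E(C\,||\,B=0)$ changes by an amount of the same order as the change in $\beta$. The lower bounds here and in §4 therefore apply to the average causal effect as well.

The idea of the proof is as follows. Because the exposure is not modelled, the mean of an estimating function given $(A,B,U)$ cannot depend on $B$. Some function of $U$ must then have an unbiased estimator at almost every level of $B$. A reduction of this kind is also used in functional differencing (Bonhomme, 2012). It is shown in §3.1 that the requirement determines the form of the link. Two further lemmas are given in §3.2 and the proof is completed in §3.3.

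### 3.1 Rigidity of the link function

Let $S$ be a compact interval of positive length with $h(I+S)\subseteq J$.

**Theorem 3.2. (rigidity)** *Let $\varphi$ be a non-constant function on $I$. Suppose that, for almost every $s\in S$, there is an entire function $F_s$ with*

$$F_s\{h(u+s)\}=\varphi(u)\qquad\forall u\in I,$$

*and that $\int_S\max_{|\mu|\le R}|F_s(\mu)|\,ds<\infty$ for every $R$. Then there is a non-constant entire function $\Phi$ such that either*

- *$g$ extends to an entire function $M$ and $F_s=\Phi(M-s)$, or*
- *$e^{\lambda g}$ extends to an entire function $M$, for some real $\lambda\neq0$, and $F_s=\Phi(e^{-\lambda s}M)$.*

An approximate version of the main step is needed in §4, so both versions are proved together. A sequence $x_k$, indexed by an infinite set of positive integers, is *moderate* if $|x_k|\le K^k$ and *negligible* if $|x_k|^{1/k}\to0$. For functions on a set, these terms refer to the supremum norm.

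Two standard facts are used. First, let $Q$ be a polynomial of degree at most $k$ and let $J'\subseteq J$ be an interval of length at least $c$. Expansion in Legendre polynomials gives

$$|Q(z)|+|Q'(z)|\le K^k(1+|z|)^k\int_{J'}|Q|,\qquad z\in\mathbb C. \tag{3.1}$$

Second, if holomorphic functions on a connected Riemann surface are moderate on every compact set and negligible on a fixed arc, then they are negligible on every compact set. This follows from the two-constant theorem (Ransford, 1995, §4.3) and will be called *propagation*.

Let $d$ denote distance in $L^1(I)$. Let $\mathcal P_{k,s}$ be the space of functions $u\mapsto Q\{h(u+s)\}$, where $Q$ is a polynomial of degree at most $k$, and put

$$e_k(\varphi)=\int_S d(\varphi,\mathcal P_{k,s})\,ds.$$

By adding constants to $u$, $s$ and $g$, it can be arranged that $0$ is interior to both $I$ and $S$. This is done whenever the next lemma is applied, and then $\mu_0=h(0)$. The proof follows the idea of Hartogs (1906) that regularity in one variable can enlarge the radius of convergence in another.

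**Lemma 3.3. (extension to the plane)** *Let $\varphi_k$ be holomorphic and moderate on a fixed complex neighbourhood of $I$, with $e_k(\varphi_k)$ negligible.*

*(a) There are functions $Q_k(s,\mu)$, holomorphic in $s$ on a fixed disc about $0$ and polynomial in $\mu$, such that $\varphi_k\{g(\mu)-s\}-Q_k(s,\mu)$ is negligible on a neighbourhood of $(0,\mu_0)$ in $\mathbb C^2$. They are moderate for $s$ in that disc and $\mu$ in any bounded set.*

*(b) There are Taylor polynomials $\tilde\varphi_k$ of $\varphi_k$ at $0$ which are moderate on every bounded set, with $\varphi_k-\tilde\varphi_k$ negligible near $0$.*

*(c) If $\varphi_k=\varphi$ for all $k\geq 1$, then $\varphi$ extends to an entire function.*

**Proof of lemma 3.3.** Let $\varphi_k$ be holomorphic and bounded by $K_0^k$ on $|\eta|\le R_0$. Choose a disc $D$ about $\mu_0$ on which $g$ is holomorphic with $|g|<R_0/2$, and a short real interval $J_0\subset D$ about $\mu_0$. For $|s|<R_0/2$, let $Q_k(s,\cdot)$ be the orthogonal projection in $L^2(J_0)$ of $\varphi_k\{g(\cdot)-s\}$ onto the polynomials of degree at most $k$. It is holomorphic in $s$, and is moderate by Eq.(3.1).

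The projection fixes these polynomials and has moderate norm on $L^1(J_0)$. Hence

$$E_k(s,\mu)=\varphi_k\{g(\mu)-s\}-Q_k(s,\mu)$$

has negligible $L^1$ norm on a small real rectangle about $(0,\mu_0)$. Its derivatives are moderate, so it is uniformly negligible on that rectangle. By propagation in each variable in turn, it is negligible on compact subsets of $\{|s|<R_0/2\}\times D$. This proves (a).

Suppressing $k$, write $a_j(\eta)=\varphi_k^{(j)}(\eta)/j!$ and $c_m=a_m(0)$, so that

$$a_j(\eta)=\sum_{m\ge j}\binom mj c_m\eta^{m-j}.$$

Choose $0<\rho\le R_0/4$ such that $h$ is holomorphic on $|\eta|\le2\rho$ and maps this disc into $D$, with $h([-\rho,\rho])\subseteq J$. Apply Cauchy's estimate in $s$ to $E_k$. For each fixed integer $L$ and uniformly in $j\le Lk$, it shows that $a_j(\eta)$ differs negligibly on $|\eta|\le2\rho$ from a polynomial of degree at most $k$ in $h(\eta)$. By Eq.(3.1),

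$$\max_{|\eta|\le2\rho}|a_j|\le K_1^k\max_{|\eta|\le\rho}|a_j|+\epsilon_k,\qquad j\le Lk, \tag{3.2}$$

where $\epsilon_k$ is negligible and $K_1$ does not depend on $L$.

Call $R\ge R_0$ *admissible* if there is a constant $K_R$ such that, for every $L$ and all sufficiently large $k$,

$$|c_m|R^m\le K_R^k\qquad\text{for } m\le Lk. \tag{3.3}$$

The radius $R_0$ is admissible, and for it the bound holds for every $m$. It will be shown that $R+\rho$ is admissible whenever $R$ is.

Fix $L$ and apply Eq.(3.3) with a larger integer $L'$. For $j\le Lk$,

$$\max_{|\eta|\le\rho}|a_j|\le K_R^k\sum_{m\ge j}\binom mj R^{-m}\rho^{m-j}+K_0^k\rho^{-j}\sum_{m>L'k}\left(\frac{2\rho}{R_0}\right)^m.$$

The first sum equals $R(R-\rho)^{-j-1}$, which is at most $2(R-\rho)^{-j}$. The second term is at most $(R-\rho)^{-j}$ if $2^{L'}\ge K_0(R/\rho)^L$. Also $\epsilon_k\le(R-\rho)^{-j}$ for large $k$. Eq.(3.2) therefore gives

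$$\max_{|\eta|\le2\rho}|a_j|\le K_2^k(R-\rho)^{-j},$$

where $K_2$ does not depend on $L$. By Cauchy's estimate for the coefficients of $a_j$,

$$\binom mj|c_m|(2\rho)^{m-j}(R-\rho)^j\le K_2^k,\qquad j\le m\le Lk.$$

Summing over $j$ gives $|c_m|(R+\rho)^m\le(Lk+1)K_2^k$, which is at most $(2K_2)^k$ for large $k$. Thus $R+\rho$ is admissible, and so are all the radii $R_0+i\rho$, $i\ge0$.

Choose integers $L_k\to\infty$ so slowly that, for each of these radii, Eq.(3.3) eventually holds with $L=L_k$. Then $\tilde\varphi_k(\eta)=\sum_{m\le L_kk}c_m\eta^m$ is moderate on every bounded set. On $|\eta|\le R_0/2$ it differs from $\varphi_k$ by at most $K_0^k2^{-L_kk}$. This proves (b).

For (c), take $k=\lceil m/L\rceil$ in Eq.(3.3). This gives $\limsup|c_m|^{1/m}\le K_R^{1/L}/R$. Let $L\to\infty$ and then $R\to\infty$. □

**Proof of theorem 3.2.** The function $\varphi=F_s\{h(\cdot+s)\}$ is holomorphic near $I$. Approximating $F_s$ by its Taylor polynomial of degree $k$ gives, for every large $R$,

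$$e_k(\varphi)\le (K/R)^k\int_S\max_{|\mu|\le R}|F_s|\,ds,$$

where $K$ does not depend on $R$. Hence $e_k(\varphi)$ is negligible, and $\varphi$ is entire by Lemma 3.3(c).

Let $\chi$ be a smooth function supported near $0$ and define the entire functions

$$X(\mu)=\int F_s(\mu)\chi(s)\,ds,\qquad Y(\mu)=\int F_s(\mu)\chi'(s)\,ds.$$

Near $\mu_0$, integration by parts gives $Y(\mu)=\int\varphi'\{g(\mu)-s\}\chi(s)\,ds$, and so $X'=g'Y$. Choose $\chi$ with $Y(\mu_0)\neq0$. Then $g'=X'/Y$ is meromorphic on $\mathbb C$. It follows that $g$ can be continued along every path which avoids the poles of $g'$, and every branch satisfies

$$\varphi\{g(\mu)-s\}=F_s(\mu). \tag{3.4}$$

If $g'$ has no poles, the first alternative holds with $\Phi=\varphi$.

Otherwise let $z$ be a pole, with residue $\kappa$. Near $z$, write $g(\mu)=\kappa\log(\mu-z)+f(\mu)$, with $f$ meromorphic. Let $W$ be the set of all values of this expression on a small punctured disc about $z$. It is invariant under addition of $2\pi i\kappa$. By Eq.(3.4), $\varphi$ is bounded on $W-s$.

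Suppose that $f$ has a pole at $z$. If $\kappa=0$, then $W$ contains the exterior of a disc. If $\kappa\neq0$, then $e^{g/\kappa}$ has an essential singularity at $z$, and $W$ is dense by the Casorati–Weierstrass theorem. In both cases $\varphi$ is bounded on $\mathbb C$ and so constant, which is a contradiction.

Therefore $f$ is holomorphic at $z$ and $\kappa\ne0$. Continuing Eq.(3.4) around $z$ shows that $2\pi i\kappa$ is a period of $\varphi$. Moreover $e^{g/\kappa}$ has a simple zero at $z$, so $W$ contains a half-plane $\mathrm{Re}(\eta/\kappa)<-K$.

The periods of a non-constant entire function form a cyclic group, say $2\pi i\kappa_0\mathbb Z$. Thus $\varphi(u)=\Phi(e^{u/\kappa_0})$, with $\Phi$ holomorphic on $\mathbb C\setminus\{0\}$, and every residue of $g'$ is a non-zero integer multiple of $\kappa_0$. A positive multiple makes $\Phi$ bounded near $0$ and a negative multiple makes it bounded near $\infty$. These cannot both occur, by Liouville's theorem.

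Changing the sign of $\kappa_0$ if necessary, all the multiples are positive. Then $\Phi$ and $M=e^{g/\kappa_0}$ are entire. Since $g'$ is real on $J$, its set of residues is closed under complex conjugation, which forces $\kappa_0$ to be real. The second alternative holds with $\lambda=1/\kappa_0$. □

### 3.2 Unbiased estimators and matching of moments

For a normal or Poisson response, let $V(\nu)$ be the variance at mean $\nu$. For an entire function $F$, put

$$\|F\|_\nu^2=\mathbb E\,\big|F\{\nu+V(\nu)^{1/2}Z\}\big|^2,$$

where $Z$ is a standard complex normal variable. The next lemma is classical (cf. Bargmann, 1961).

**Lemma 3.4. (unbiased estimators)** *Let $C$ be normal or Poisson and let $\nu\in J$. If $\mathbb E_\nu\{t(C)^2\}<\infty$, then $F(\mu)=\mathbb E_\mu\{t(C)\}$ extends to an entire function, with*

$$\|F\|_\nu^2=\mathbb E_\nu\{t(C)^2\},\qquad |F(\mu)|^2\le\|F\|_\nu^2\,e^{|\mu-\nu|^2/V(\nu)}.$$

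*Conversely, every entire $F$ which is real on $\mathbb R$ and has $\|F\|_\nu<\infty$ arises in this way, from a function $t$ which does not depend on $\nu$.*

**Proof of lemma 3.4.** The likelihood ratio of mean $\mu$ to mean $\nu$ is

$$\sum_{j\ge0}\frac{(\mu-\nu)^j}{\{j!\,V(\nu)^j\}^{1/2}}\,H_j(C), \tag{3.5}$$

where the $H_j$ are the orthonormal Hermite or Charlier polynomials. If $t=\sum t_jH_j$, then $F$ is obtained by replacing $H_j(C)$ with $t_j$ in Eq.(3.5). The powers $Z^j$ are orthogonal with $\mathbb E|Z|^{2j}=j!$, so $\|F\|_\nu^2=\sum t_j^2$. This gives the identity and its converse, and the bound is the Cauchy–Schwarz inequality. Completeness of the family shows that $F$ determines $t$. □

Now fix a regular $P$, let $S$ be the interval between $0$ and $\beta/2$, and define

$$\Delta_k=\inf\{e_k(\varphi):\varphi\in L^1(I),\ d(\varphi,\mathbb R)=1\}.$$

Here $\mathbb R$ stands for the constant functions. The sequence $\Delta_k$ is non-increasing and is at most the length of $S$.

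**Lemma 3.5. (matching of moments)** *There is a constant $K$ with the following property. If $|\beta'-\beta|\le K^{-k}\Delta_k$, then the model contains a distribution with coefficient $\beta'$ which has the same distribution of $(A,B)$, the same distribution of $U$ and the same moments $\mathbb E(\mu^j\mid A,B)$, $j\le k$, as $P$.*

**Proof of lemma 3.5.** It may be assumed that $\Delta_k>0$. For large $K$, the hypothesis implies $\beta'\in\mathcal B$ and $\beta'/\beta\ge1/2$. In the $L^1$ space of the measure $P(da)\,db\,du$, consider the subspace of functions

$$w(a,b,u)=Q_{ab}\{h(\beta'b+u)\}-\varphi_a(u),$$

where $Q_{ab}$ is a polynomial of degree at most $k$ with integrable coefficients and $\varphi$ is integrable. On this subspace put

$$\Lambda(w)=\iiint\big[Q_{ab}\{h(\beta b+u)\}-Q_{ab}\{h(\beta'b+u)\}\big]\,p(b,u\mid a)\,du\,db\,P(da).$$

The values $\beta'b$ cover $S$, so the definition of $\Delta_k$ gives

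$$d(\varphi_a,\mathbb R)\le\frac K{\Delta_k}\iint|w(a,b,u)|\,du\,db.$$

Applying Eq.(3.1) to $Q_{ab}$ minus a constant gives

$$\max_J|Q_{ab}'|\le K^k\left\{\int|w(a,b,u)|\,du+d(\varphi_a,\mathbb R)\right\}.$$

By the mean value theorem, $|\Lambda(w)|\le|\beta'-\beta|K^k\Delta_k^{-1}\|w\|_1$. In particular, $\Lambda$ is well defined.

By the Hahn–Banach theorem, $\Lambda$ is represented by a function $r(a,b,u)$ with $|r|\le|\beta'-\beta|K^k\Delta_k^{-1}$. If the constant in the statement is large enough, then $p+r\ge0$. Taking $Q=0$ shows that $\int r\,db=0$. Taking $\varphi=0$ shows that, for almost every $(a,b)$,

$$\int h(\beta'b+u)^j\,(p+r)\,du=\int h(\beta b+u)^j\,p\,du,\qquad 0\le j\le k.$$

Use $p+r$ as the density of $(B,U)$ given $A$, with coefficient $\beta'$. The distribution of $(A,U)$ is unchanged, so $A\perp\!\!\!\perp U$. The case $j=0$ shows that the distribution of $(A,B)$ is unchanged, and the other cases match the moments. □

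### 3.3 Proof of the dichotomy

**Proof of theorem 3.1.** (a) In the linear case, $\mathrm{cov}\{A,t(C)\}=\beta\,\mathrm{cov}(A,B)$. In the log-linear case, $\mathrm{cov}\{A,t(C)e^{-\lambda xB}\}$ vanishes at $x=\beta$, where its derivative is $-\lambda\,\mathrm{cov}(A,Be^{\lambda U})$. Since $A$ and $B$ are bounded and $t(C)$ has finite variance, the usual Taylor expansion and the central limit theorem apply.

(b) Let $r(a,b,u)$ be bounded with $\int r\,db=0$. For small $\tau$, the coefficient $\beta+\tau$ and the density $p-\tau r$ define a distribution in the model with the same distribution of $(A,U)$. This path is differentiable in quadratic mean for $(A,B,C,U)$, and therefore for $(A,B,C)$ (van der Vaart, 1998, §25.5.2). Its score is $\dot\ell_\beta-\dot\ell_r$, where

$$\dot\ell_\beta=\mathbb E\left\{\frac{Bh'(\beta B+U)(C-\mu)}{V(\mu)}\,\middle|\,A,B,C\right\},\qquad\dot\ell_r=\mathbb E\left(\frac rp\,\middle|\,A,B,C\right).$$

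At $\tau=x/\sqrt n$, the total variation distance between the samples is at most $x\|\dot\ell_\beta-\dot\ell_r\|_2+o(1)$. It is therefore enough to show that $\dot\ell_\beta$ lies in the closure of the linear space of the $\dot\ell_r$.

Let $\psi(A,B,C)$ be square integrable and orthogonal to every $\dot\ell_r$. Then $\mathbb E(\psi\mid A,B,U)$ is almost surely a function $\varphi_A(U)$. Suppose that $\varphi_a$ is almost everywhere constant for almost every $a$. By completeness, $\psi$ is then a function of $A$ alone, and it is orthogonal to $\dot\ell_\beta$ as required. It remains to show that otherwise the model is linearisable.

Fix a value $a$ for which $\varphi_a$ is not almost everywhere constant and $\mathbb E(\psi^2\mid A=a)<\infty$. For $s=\beta b$, put $F_s(\mu)=\mathbb E_\mu\{\psi(a,b,C)\}$. By Lemma 3.4 and the lower bound on $p$, almost every $F_s$ is entire and

$$\int_0^1\!\!\int_I\|F_{\beta b}\|^2_{h(\beta b+u)}\,du\,db<\infty. \tag{3.6}$$

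For almost every $s$, the continuous function $F_s\{h(\cdot+s)\}$ is a version of $\varphi_a$. The growth bound in Lemma 3.4 and Eq.(3.6) give the integrability condition of Theorem 3.2, on the interval between $0$ and $\beta$. Let $\Phi$ and $M$ be the functions which that theorem provides. It will be shown that

$$\int_0^1\!\!\int_I\|M\|^2_{h(\beta b+u)}\,du\,db<\infty. \tag{3.7}$$

If $\Phi$ is a polynomial, then $|M|\le K(1+|F_s|)$ on $\mathbb C$, uniformly in $s$. Eq.(3.7) then follows from Eq.(3.6).

Suppose that $\Phi$ is transcendental, and write $m(R,f)=\max_{|z|\le R}|f(z)|$. The inequality of Pólya (1926) states that there is an absolute constant $c>0$ such that

$$m(R,f_1\circ f_2)\ge m\{c\,m(R/2,f_2),\,f_1\}$$

for entire functions $f_1,f_2$ with $f_2(0)=0$. For a fixed $s$, write $F_s=f_1\circ f_2$ with $f_2=M-M(0)$. Since $f_1$ is transcendental, $\log m(y,f_1)/\log y\to\infty$. By Lemma 3.4, $\log m(R,F_s)=O(R^2)$. Hence $\log m(R,M)=o(R^2)$, so $\|M\|_\nu$ is bounded for $\nu\in J$. Eq.(3.7) holds in this case too.

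By Lemma 3.4 there is a function $t$ with $\mathbb E_\mu\{t(C)\}=M(\mu)$. By Eq.(3.7) and the upper bound on $p$, it has $\mathbb E\{t(C)^2\}<\infty$. Since $M$ is $g$ or $e^{\lambda g}$, the model is linearisable at $P$.

(c) The distribution of $C$ given $(A,B)$ is determined by the first $N$ conditional moments of $\mu$. By Lemma 3.5, it is enough to show that $\Delta_N>0$.

Otherwise there are functions $\varphi_i$ with $\|\varphi_i\|_1=d(\varphi_i,\mathbb R)=1$ and $e_N(\varphi_i)\to0$. There are then points $s_i\in S$ with $d(\varphi_i,\mathcal P_{N,s_i})\to0$. The approximating polynomials have bounded coefficients by Eq.(3.1). A subsequence of the $\varphi_i$ therefore converges in $L^1(I)$ to a non-constant continuous function $\varphi$ with $e_N(\varphi)=0$.

Theorem 3.2 now applies, with each $F_s$ a polynomial of degree at most $N$ whose coefficients are bounded uniformly in $s$. A composition of non-constant entire functions is a polynomial only if both are polynomials. So $M$ is a polynomial of degree at most $N$ and the model is linearisable, which is a contradiction. □

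The estimating equation in the log-linear case of (a) may have several roots. For a normal or Poisson response with $\mathrm{cov}(A,B)\neq0$, the consistent estimator of §4 selects the right one. For a binomial response only local identification is claimed.

Theorem 3.1 also applies to the model in which nothing about the response is specified except its mean. That model contains responses with two possible values, which are binomial with $N=1$ after a change of scale. By (c), $\beta$ is not identified at any regular distribution of this kind unless

$$g(\mu)=c_0+c_1\mu\qquad\text{or}\qquad g(\mu)=\lambda^{-1}\log(c_0+c_1\mu)$$

for some real $c_0$, $c_1$ and $\lambda\ne0$.

## 4 Sampling variability and width of bounds

Zero information leaves open the possibility of a rate only slightly worse than $n^{-1/2}$. For singular links the rate turns out to be slower than every power of $n$. The upper bounds use polynomial approximation and the lower bounds use matching of moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Let $\ell_n=\log n/\log\log n$.

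**Theorem 4.1. (rates for singular links)** *Let $g$ be singular and let $P$ be regular, with $|\mathrm{cov}(A,B)|\ge\gamma>0$.*

*(a) Let $C$ be binomial, with $\beta$ and the distribution of $(A,B,U)$ fixed as $N$ varies. The identified set contains $[\beta-e^{-KN},\beta+e^{-KN}]$ and has diameter at most $Ke^{-cN}$.*

*(b) Let $C$ be normal or Poisson. There is an estimator whose error is at most $e^{-c\ell_n}$ with probability tending to one, uniformly over all distributions in the model with $|\mathrm{cov}(A,B)|\ge\gamma$. Conversely, this class contains distributions $P_n$ with coefficients $\beta+e^{-K\ell_n}$, for large $n$, such that the total variation distance between samples of size $n$ from $P_n$ and $P$ tends to zero.*

*The upper bounds hold for every link allowed in §2.1. The lower bounds hold even if the distribution of $U$ is known.*

The main step is to show that no non-constant function of the confounder can be approximated by polynomials in $\mu$, at all levels of the exposure, faster than geometrically. The function is allowed to change with the degree.

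**Lemma 4.2. (limit on approximate estimating equations)** *If $g$ is singular, then $\Delta_k\ge K^{-k}$ for all $k\ge1$.*

**Proof of lemma 4.2.** Otherwise, since $\Delta_k$ is non-increasing, it is negligible along an infinite set of $k$. Along this set choose $\varphi_k$ with $\|\varphi_k\|_1=d(\varphi_k,\mathbb R)=1$ and $e_k(\varphi_k)$ negligible. For suitable $s_k\in S$, the distance from $\varphi_k$ to $\mathcal P_{k,s_k}$ is negligible. Replace $\varphi_k$ with a nearest element of that space. By Eq.(3.1), it is now holomorphic and moderate on a fixed connected neighbourhood of $I$.

Normalise as in Lemma 3.3 and subtract a constant so that $\varphi_k(0)=0$. Let $Q_k$ and $\tilde\varphi_k$ be the functions in that lemma. Since $d(\varphi_k,\mathbb R)\to1$, propagation shows that $\tilde\varphi_k$ is not negligible on any disc. Each condition of Definition 2.3 will be shown to contradict this.

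Consider, for small $|s|$,

$$\tilde\varphi_k\{g(\mu)-s\}-Q_k(s,\mu). \tag{4.1}$$

This is defined on the whole Riemann surface of $g$. It is moderate on compact sets and negligible near $\mu_0$. By propagation and Cauchy's estimate, it and its first derivatives are negligible on compact subsets of the surface.

Suppose that (i) holds. Take branches $g_1$ and $g_2$ on a closed disc on which $g_1'-g_2'$ has no zero. Differentiate Eq.(4.1) at $s=0$. Up to negligible errors,

$$\tilde\varphi_k'(g_i)=-\partial_sQ_k,\qquad\tilde\varphi_k'(g_i)\,g_i'=\partial_\mu Q_k,\qquad i=1,2.$$

The right sides do not depend on $i$, so $\tilde\varphi_k'(g_1)(g_1'-g_2')$ is negligible. Thus $\tilde\varphi_k'$ is negligible on an open set, and by propagation on every disc. Since $\tilde\varphi_k(0)=0$, the same is true of $\tilde\varphi_k$, which is a contradiction.

Suppose that (ii) holds. Let $R_1>0$ bound $|g|$ along a continuation once around $\Gamma$. By Eq.(4.1) and the maximum principle, $|Q_k(0,\mu)|$ is at most $m(R_1,\tilde\varphi_k)$ plus a negligible term, for all $\mu$ inside $\Gamma$.

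Choose a circle which encloses $|\eta|\le2R_1$ and consists of values of $g$ at points inside $\Gamma$. Since $g$ is an open map, a compact part of the Riemann surface over the inside of $\Gamma$ supplies all these values. A second use of Eq.(4.1) and the maximum principle gives

$$m(2R_1,\tilde\varphi_k)\le m(R_1,\tilde\varphi_k)+\epsilon_k,$$

with $\epsilon_k$ negligible. Schwarz's lemma gives $m(2R_1,\tilde\varphi_k)\ge2\,m(R_1,\tilde\varphi_k)$. Hence $m(R_1,\tilde\varphi_k)$ is negligible, which is again a contradiction. □

**Proof of theorem 4.1.** Consider the upper bounds first. Since $g$ is analytic near $J$, Bernstein's approximation theorem gives polynomials $G_k$ of degree at most $k$ with $\max_J|g-G_k|\le Ke^{-ck}$. Let $t_k(C)$ be the unbiased estimator of $G_k(\mu)$, which exists for $k\le N$ in the binomial case. Since $\mathrm{cov}\{A,g(\mu)\}=\beta\,\mathrm{cov}(A,B)$, every distribution in the model with $|\mathrm{cov}(A,B)|\ge\gamma$ satisfies

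$$\left|\beta-\frac{\mathrm{cov}\{A,t_k(C)\}}{\mathrm{cov}(A,B)}\right|\le Ke^{-ck}. \tag{4.2}$$

The ratio is a function of the observed distribution, so $k=N$ gives the upper bound in (a).

For (b), Eq.(3.1) and Lemma 3.4 give $\mathbb E\{t_k(C)^2\}\le K^kk!$. Estimate the ratio in Eq.(4.2) by its sample version, with $k=\lceil\ell_n/2\rceil$. Then $K^kk!=n^{1/2+o(1)}$. By Chebyshev's inequality, the sampling error is at most $n^{-1/5}$ with probability tending to one, uniformly over the class. Together with Eq.(4.2), this gives the upper bound.

By Lemmas 3.5 and 4.2, the first $k$ conditional moments of $\mu$ can be matched whenever $|\beta'-\beta|\le e^{-Kk}$, with no change in the distributions of $(A,B)$ and $U$. Taking $k=N$ completes (a).

For (b), consider two distributions on $J$ with the same first $k$ moments. By Eq.(3.5), the total variation distance between the corresponding normal or Poisson mixtures is at most

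$$\Big(\sum_{j>k}K^j/j!\Big)^{1/2}\le K^k/\sqrt{k!}.$$

The distance between samples of size $n$ is at most $n$ times this. With $k=\lceil3\ell_n\rceil$ it is at most $n^{-1/2+o(1)}$, which tends to zero. □

## 5 Sharp bounds for the logit link

In this section $C$ is binary and the boundedness and regularity assumptions of §2.1 are dropped. The coefficient is any real number and $U$ takes values in $[-\infty,\infty]$. The infinite values represent units whose response is certain.

### 5.1 Shape of the identified set

A random variable $\varepsilon$ is *self-decomposable* if, for every $x>1$, it has the same distribution as $\varepsilon'/x+\xi$, where $\varepsilon'$ is a copy of $\varepsilon$ and $\xi$ is independent of $\varepsilon'$. The logistic, normal, extreme value and Cauchy distributions have this property (Steutel and van Harn, 2004). The next result is the IV version of the familiar rescaling of binary regression coefficients by omitted variables (cf. Cardell, 1997).

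**Theorem 5.1. (no upper bound)** *Let $h$ be the distribution function of a self-decomposable variable. If $\beta$ is compatible, then so is $x\beta$ for every $x>1$.*

**Proof of theorem 5.1.** Generate $C$ as the indicator of $\varepsilon'/x+\xi\le\beta B+U$, with $(\varepsilon',\xi)$ independent of $(A,B,U)$. Put $U'=x(U-\xi)$. Then $A\perp\!\!\!\perp U'$, and $C$ is the indicator of $\varepsilon'\le x\beta B+U'$, where $\varepsilon'$ is independent of $(A,B,U')$. □

If $0$ is compatible, then $C\perp\!\!\!\perp A$. In that case every $\beta$ is compatible, by taking $U=\infty$ when $C=1$ and $U=-\infty$ otherwise. The identified set is therefore either the whole line or a union of at most two half-lines. For the logit link, the instrument can bound $|\beta|$ from below but never from above.

### 5.2 Constraints for discrete variables

Let $A$ have finitely many levels and let $B$ take the values $b_1,\ldots,b_m$. As in Balke and Pearl (1997), a *type* is a map $x$ from the levels of $A$ to $\{1,\ldots,m\}$. For the logit link and $\beta\ne0$, put

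$$z_i=e^{\beta b_i},\qquad D(w)=\prod_{i=1}^m(z_i+w).$$

**Theorem 5.2. (sharp constraints for the logit link)** *A non-zero $\beta$ is compatible if and only if there is, for each type $x$, a linear functional $\Lambda_x$ on the polynomials in $w$ of degree at most $m$ such that*

$$\mathbb P(B=b_i\mid A=a)=\sum_{x:\,x(a)=i}\Lambda_x(D),\qquad \mathbb P(C=1,B=b_i\mid A=a)=\sum_{x:\,x(a)=i}\Lambda_x\!\left(\frac{z_iD}{z_i+w}\right)$$

*for all $a$ and $i$, and the matrices*

$$\{\Lambda_x(w^{j+l})\}_{0\le j,l\le m/2},\qquad\{\Lambda_x(w^{j+l+1})\}_{0\le j,l\le(m-1)/2}$$

*are positive semidefinite.*

**Proof of theorem 5.2.** Given a distribution in the model, generate a type $X$ by drawing each $X(a)$ from the distribution of the level of $B$ given $A=a$ and $U$. Then $(X,U)\perp\!\!\!\perp A$, and $B$ may be taken to be $b_{X(A)}$. Conversely, any distribution of $(X,U)$ defines a distribution in the model in this way.

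With $w=e^{-U}$, the probability that $C=1$ at exposure $b_i$ is $z_i/(z_i+w)$. The displayed equations therefore hold with $\Lambda_x(Q)=\mathbb E\{Q(w)/D(w);\,X=x\}$.

The ratios $Q/D$ form a space of continuous functions on $[0,\infty]$ which contains the constants. So a functional is given by a non-negative measure exactly when it is non-negative on every $Q$ which is non-negative on $[0,\infty)$. These are the polynomials $\sigma_0+w\sigma_1$, where $\sigma_0$ and $\sigma_1$ are sums of squares and both terms have degree at most $m$ (Karlin and Studden, 1966). Non-negativity on them is the stated matrix condition. □

By Theorem 5.1, the endpoints of the identified set can be located by bisection, with one semidefinite programme at each step.

### 5.3 Bounds for binary variables

Let $A\in\{1,2\}$, $B\in\{0,1\}$ and $\zeta_{cb.a}=\mathbb P(C=c,B=b\mid A=a)$. Label the levels of $A$ so that

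$$\delta=\mathbb P(C=1\mid A=2)-\mathbb P(C=1\mid A=1)\ge0.$$

The case $\delta=0$ was treated in §5.1.

**Theorem 5.3. (sharp bound on the causal odds ratio)** *For the logit link, suppose that $\delta>0$ and put*

$$q_1=\min(\zeta_{10.1},\,\zeta_{11.2}-\delta),\qquad q_0=\min(\zeta_{01.2},\,\zeta_{00.1}-\delta).$$

*A positive $\beta$ is compatible if and only if $q_1>0$, $q_0>0$ and*

$$e^\beta\ge\left(1+\frac\delta{q_1}\right)\left(1+\frac\delta{q_0}\right). \tag{5.1}$$

*A negative $\beta$ is compatible if and only if $-\beta$ satisfies these conditions after the levels of $B$ are exchanged.*

**Proof of theorem 5.3.** Let $\beta>0$. For a given type, integrate $h(U)$, $h(\beta+U)-h(U)$ and $1-h(\beta+U)$ over the units of that type, and call the results $v_1$, $y$ and $v_0$. The points $\{h(u),h(\beta+u)\}$ form a concave arc from $(0,0)$ to $(1,1)$, whose convex hull is the region between the arc and the diagonal. The attainable triples are therefore the non-negative ones with

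$$(v_1+y)(v_0+y)\le e^\beta v_1v_0. \tag{5.2}$$

Let $(v_1,y,v_0)$ belong to the type exposed only when $A=2$, and $(v_1',y',v_0')$ to the type exposed only when $A=1$. The types which are always or never exposed contribute arbitrary non-negative masses $f_{cb}$, which are the same in both arms. Thus $\beta$ is compatible exactly when

$$\begin{aligned}
\zeta_{11.2}&=f_{11}+v_1+y, &\qquad \zeta_{11.1}&=f_{11}+v_1'+y',\\
\zeta_{01.2}&=f_{01}+v_0, & \zeta_{01.1}&=f_{01}+v_0',\\
\zeta_{10.1}&=f_{10}+v_1, & \zeta_{10.2}&=f_{10}+v_1',\\
\zeta_{00.1}&=f_{00}+v_0+y, & \zeta_{00.2}&=f_{00}+v_0'+y'
\end{aligned}$$

has a non-negative solution in which both triples satisfy Eq.(5.2).

Any solution has $y-y'=\delta$. Hence $y\ge\delta$, $v_1\le q_1$ and $v_0\le q_0$. Eq.(5.2) then requires $v_1,v_0>0$ and implies Eq.(5.1).

Conversely, take

$$(v_1,y,v_0)=(q_1,\delta,q_0),\qquad (v_1',y',v_0')=\{\min(\zeta_{10.2},\zeta_{11.1}),\ 0,\ \min(\zeta_{01.1},\zeta_{00.2})\}.$$

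The left column defines non-negative $f_{cb}$, and the right column then follows from the definition of $\delta$. The first triple satisfies Eq.(5.2) by Eq.(5.1), and the second does so because $y'=0$.

Replacing $B$ with $1-B$ and $U$ with $U+\beta$ changes the sign of the coefficient, which gives the last statement. □

### 5.4 Data analysis

In the vitamin A trial of Sommer and Zeger (1991), as tabulated by Ramsahai (2008, Table 5.2), $C=1$ denotes survival. The relative frequencies give $\delta=0.00258$, $q_1=0.796$ and $q_0=0.00099$. No child in the control arm was treated, so negative values of $\beta$ are excluded. Ignoring sampling variation, the identified set for the conditional odds ratio $e^\beta$ is approximately $[3.6,\infty)$.

## 6 Discussion

### Scope of the classification

Theorem 3.1 requires $\beta\ne0$. At $\beta=0$ the response is independent of the instrument, so the usual test of no effect is valid for every link.

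The assumption that the exposure is continuous cannot simply be dropped. For a binary exposure and a Poisson response with the square root link, $\cos(2\pi\sqrt\mu/\beta)$ is an entire function of $\mu$ which equals $\cos(2\pi U/\beta)$ at both levels of $B$. It has an unbiased estimator with finite variance, and so gives an estimating equation in a model which is not linearisable. The classification for discrete exposures remains open.

Gamma, inverse Gaussian and negative binomial responses are not covered. Their likelihoods are holomorphic only on a half-plane of the natural parameter, whereas Theorem 3.2 uses entire functions.

### Rates of estimation

The constants in the exponents of Theorem 4.1 have not been matched. Some analytic links are neither singular nor linearisable, and for these only Theorem 3.1 and the upper bounds of Theorem 4.1 have been proved.

### Consequences for practice

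The alternatives in §3 and §4 change only the coefficient and the distribution of the exposure given $(A,U)$. For a model which is not linearisable, specifying the distribution of the confounder therefore does not restore the rate $n^{-1/2}$ at a regular distribution. Methods which attain that rate from $(A,B,C)$ must restrict the way in which the exposure depends on the instrument and the confounder.

Repeated binary responses offer another route, provided that they share the same exposure and confounder and are independent given them. With a bounded confounder, Eq.(4.2) then gives explicit bounds whose width decreases geometrically in the number of repetitions. For a singular link, Theorem 4.1 shows that no valid bounds shrink faster than geometrically.
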